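# The Bipolar Instantiation of Non-flat ABA Commutes with Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assumption-based argumentation (ABA) builds arguments from rules and defeasible assumptions. In non-flat ABA, assumptions may themselves be derived. Ulbricht, Potyka, Rapberger and Toni showed that such frameworks correspond to bipolar argumentation frameworks under complete, grounded and stable semantics, and also under admissible and preferred semantics once arguments are labeled with their premises. In this paper, we give a short proof of both theorems. The map sending a set of assumptions to the arguments built from it preserves and reflects closedness, and it commutes with two operators: "not attacked by" and "defended by". Both directions of the correspondence then follow together. No finiteness is needed. We use the convention that a framework without complete extensions has no grounded extension, and we determine exactly what fails if the empty set is declared grounded instead.

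## 1 Introduction

Structured argumentation formalisms are often evaluated by constructing a graph of arguments and applying an abstract semantics to it [8]. For assumption-based argumentation (ABA) [5], this procedure is well understood when the framework is *flat*, that is, when assumptions cannot be derived [7, 9]. Without flatness, an assumption can also be opposed through its consequences.

**Example 1.1.** We may assume that a pipe leaks ($l$), that the floor is wet ($w$), and that a moisture sensor works ($s$). A leak wets the floor and damages the sensor. The sensor reports a dry floor. Writing $\overline a$ for the contrary of $a$, we obtain the rules
$$w\leftarrow l,\qquad \overline s\leftarrow l,\qquad \overline w\leftarrow s .$$
The assumption $s$ does not attack its attacker $l$. It still defends itself, because anyone who assumes $l$ is committed to $w$, and $s$ attacks $w$.

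Ulbricht et al. [12] record such commitments in the support relation of a bipolar argumentation framework (BAF). Their main theorem says that this translation preserves the semantics. Its proof treats the two directions separately and goes through conflict-freeness, closedness, admissibility, completeness and stability in turn. Altogether it takes five lemmas, six propositions and a corollary.

In this paper, we compare operators instead of extensions. Let $\mathit{args}(S)$ be the set of arguments built from the assumptions $S$. In either formalism, let $N(X)$ collect what $X$ does not attack and $\Gamma(X)$ what $X$ defends. We show that $S$ is closed iff $\mathit{args}(S)$ is, and that
$$N(\mathit{args}(S))=\mathit{args}(N(S)),\qquad \Gamma(\mathit{args}(S))=\mathit{args}(\Gamma(S))$$
for *every* set $S$. Moreover, all values of $N$ and $\Gamma$ in the BAF have the form $\mathit{args}(S)$. The semantics are defined from closedness, $N$, $\Gamma$ and inclusion, so the correspondence can be read off.

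Our contributions are the following.

- We reprove the BAF correspondence [12, Theorem 4.3] for arbitrary ABA frameworks, with one computation for defense that serves both directions.
- We obtain the correspondence for premise-augmented BAFs [12, Theorem 5.7] from the same identities.
- We clarify a boundary case. For grounded semantics, both theorems hold if a framework without complete extensions has no grounded extension. If $\emptyset$ counts as grounded there, one direction can fail (Remark 4.7).

All proofs are in the appendix. They use only the definitions and the elementary facts justified in the text.

## 2 Background

We use the notions of [12]. All sets may be infinite.

**Bipolar Argumentation.** A BAF [6] is a triple $\mathcal F=(A,\mathrm{Att},\mathrm{Sup})$ of a set of arguments and two binary relations on it, *attack* and *support*. A set $E\subseteq A$ *attacks* $x$ if one of its members does. Support is read deductively [4]: $E$ is *closed* if it contains every argument supported by one of its members.

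**Assumption-based Argumentation.** An ABA framework (ABAF) $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$ consists of a language $\mathcal L$, rules $p\leftarrow p_1,\dots,p_n$ over $\mathcal L$ with $n\ge0$, a non-empty set $\mathcal A\subseteq\mathcal L$ of assumptions, and a contrary $\overline a\in\mathcal L$ for each $a\in\mathcal A$.

A *derivation* is a finite labeled tree in which each inner node carries the head of a rule and its children carry the body of that rule. An empty body is represented by a leaf $\top$. We call $S\vdash p$ an *argument* with *conclusion* $p$ if some derivation has root $p$ and its leaves other than $\top$ carry exactly the assumptions in $S$. The one-node tree gives the argument $\{a\}\vdash a$ for each $a\in\mathcal A$. We put $\mathit{asms}(S\vdash p)=S$ and $\mathit{asms}(E)=\bigcup_{x\in E}\mathit{asms}(x)$.

For $S\subseteq\mathcal A$, let $\mathit{Th}(S)$ be the set of conclusions of arguments $x$ with $\mathit{asms}(x)\subseteq S$, and let $\mathit{cl}(S)=\mathit{Th}(S)\cap\mathcal A$. Thus $S\subseteq \mathit{cl}(S)$. The set $S$ *attacks* $a$ if $\overline a\in \mathit{Th}(S)$, and it is *closed* if $\mathit{cl}(S)=S$. Note that $\mathit{cl}(S)$ is always closed: in a derivation from $\mathit{cl}(S)$, each assumption leaf can be replaced by a derivation of it from $S$.

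**Semantics.** The remaining definitions are the same in both formalisms. The *ground set* is $A$ for a BAF and $\mathcal A$ for an ABAF, and $X,Y$ range over its subsets. We say that $X$ attacks $Y$ if it attacks an element of $Y$. It *defends* an element $z$ if it attacks every closed set that attacks $z$. The set of elements defended by $X$ is $\Gamma(X)$.

**Definition 2.1.** A set $X$ is *conflict-free* if it does not attack itself. It is

- *admissible* ($\mathit{ad}$) if it is closed and conflict-free and $X\subseteq\Gamma(X)$;
- *complete* ($\mathit{co}$) if it is admissible and $X=\Gamma(X)$;
- *preferred* ($\mathit{pr}$) if it is $\subseteq$-maximal among the admissible sets;
- *grounded* ($\mathit{gr}$) if complete sets exist and $X$ is their intersection;
- *stable* ($\mathit{stb}$) if it is closed and conflict-free and attacks every element outside $X$.

We write $\sigma(D)$ and $\sigma(\mathcal F)$ for the sets of $\sigma$-extensions. In particular, $\mathit{co}(D)=\emptyset$ implies $\mathit{gr}(D)=\emptyset$, as stipulated in [12]. Remark 4.7 covers the other reading of that stipulation.

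## 3 Neutrality for Closed Extensions

In Dung's frameworks, defense amounts to applying the neutrality function twice [8, 10]. We start with the analogue for closed attackers.

**Definition 3.1.** In a BAF or an ABAF, $N(X)$ is the set of elements of the ground set that $X$ does not attack. In a BAF, $K(E)$ is the union of all closed subsets of $E$.

**Lemma 3.2.** *In a BAF or an ABAF, $X$ is conflict-free iff $X\subseteq N(X)$, and stable iff it is closed and $X=N(X)$. Furthermore,*
$$\Gamma(X)=\bigcap\{N(Y)\mid Y\text{ closed},\ Y\subseteq N(X)\},\tag{1}$$
*where an empty intersection in (1) is the ground set. In a BAF, $N$ turns unions into intersections, and hence*
$$\Gamma(E)=N(K(N(E))).\tag{2}$$

**Example 3.3.** In Example 1.1 we have $N(\{s\})=\{s,l\}$. The closed subsets of this set are $\emptyset$ and $\{s\}$, so $\Gamma(\{s\})=N(\emptyset)\cap N(\{s\})=\{s,l\}$. Hence $\{s\}$ is admissible but not complete.

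## 4 Instantiated BAFs

We now turn to the translation of Ulbricht et al.

**Definition 4.1** ([12]). The *instantiated BAF* $\mathcal F_D=(A,\mathrm{Att},\mathrm{Sup})$ of an ABAF $D$ has all arguments of $D$ as its set $A$. An argument $x$

- attacks $y$ iff the conclusion of $x$ is $\overline a$ for some $a\in \mathit{asms}(y)$;
- supports exactly the arguments $\{a\}\vdash a$ with $a\in \mathit{cl}(\mathit{asms}(x))$.

For $S\subseteq\mathcal A$ we put $\mathit{args}(S)=\{x\in A\mid \mathit{asms}(x)\subseteq S\}$.

**Example 4.2.** For Example 1.1, abbreviate $\{a\}\vdash a$ by $a$. Besides $s,l,w$, the arguments are
$$x_1=(\{l\}\vdash w),\qquad x_2=(\{l\}\vdash\overline s),\qquad x_3=(\{s\}\vdash\overline w).$$
Here $x_2$ attacks $s$ and $x_3$, while $x_3$ attacks $w$. Every argument supports its own assumption, and $l,x_1,x_2$ also support $w$.

The main theorem reads as follows.

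**Theorem 4.3** ([12, Theorem 4.3]). *Let $D$ be an ABAF and $\sigma\in\{\mathit{co},\mathit{gr},\mathit{stb}\}$, with $\mathit{gr}$ as in Definition 2.1.*

- *If $E\in\sigma(\mathcal F_D)$, then $\mathit{asms}(E)\in\sigma(D)$.*
- *If $S\in\sigma(D)$, then $\mathit{args}(S)\in\sigma(\mathcal F_D)$.*

*Moreover, if $S\in \mathit{ad}(D)$, then $\mathit{args}(S)\in \mathit{ad}(\mathcal F_D)$.*

### 4.1 From Assumptions to Arguments

The argument $\{a\}\vdash a$ lies in $\mathit{args}(S)$ iff $a\in S$. This gives the first two of the following facts, and the third is the definition of $\mathit{args}$:
$$\mathit{asms}(\mathit{args}(S))=S,\qquad S\subseteq T\iff \mathit{args}(S)\subseteq \mathit{args}(T),\qquad \mathit{args}\Big(\bigcap_i S_i\Big)=\bigcap_i \mathit{args}(S_i).\tag{3}$$
The last identity includes the empty family, as $\mathit{args}(\mathcal A)=A$. Our central observation is that $\mathit{args}$ also respects the other ingredients of the semantics.

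**Proposition 4.4.** *Let $D$ be an ABAF and $S\subseteq\mathcal A$ any set of assumptions. Then*

1. $N(\mathit{args}(S))=\mathit{args}(N(S))$;
2. *$\mathit{args}(S)$ is closed iff $S$ is closed;*
3. $\Gamma(\mathit{args}(S))=\mathit{args}(\Gamma(S))$.

**Example 4.5.** Let $E=\mathit{args}(\{s\})=\{s,x_3\}$ in Example 4.2. Then $N(E)=A\setminus\{w\}=\mathit{args}(\{s,l\})$. No closed subset of $N(E)$ contains $l$, $x_1$ or $x_2$, so $K(N(E))=E$. By (2), $\Gamma(E)=\mathit{args}(\{s,l\})$, in agreement with Example 3.3.

### 4.2 From Arguments to Assumptions

Following [12], call $E\subseteq A$ *exhaustive* if it contains every $x$ with $\mathit{asms}(x)\subseteq \mathit{asms}(E)$, that is, if $E=\mathit{args}(\mathit{asms}(E))$. By (3), the exhaustive sets are exactly the sets $\mathit{args}(S)$. Proposition 4.4 handles these in both directions. Complete and stable extensions are fixpoints of $\Gamma$ and $N$ respectively, so the next lemma shows that they are all of this form.

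**Lemma 4.6.** *For every ABAF $D$ and every $E\subseteq A$, the sets $N(E)$ and $\Gamma(E)$ are exhaustive in $\mathcal F_D$.*

**Remark 4.7.** In [12] the convention on grounded semantics is also described as taking the empty intersection to be $\emptyset$. One could read this as making $\emptyset$ grounded whenever no complete extension exists. By Theorem 4.3, $\mathit{co}(D)$ is empty iff $\mathit{co}(\mathcal F_D)$ is. So only this case changes, and in it $\mathit{gr}(D)=\mathit{gr}(\mathcal F_D)=\{\emptyset\}$. The first item of the theorem remains true. The second holds iff $\mathit{args}(\emptyset)=\emptyset$, that is, iff $\mathit{Th}(\emptyset)=\emptyset$.

This condition can fail. For $\mathcal A=\{a\}$ and the rules $a\leftarrow$ and $\overline a\leftarrow$, the only closed set of assumptions attacks itself. Hence $\mathit{co}(D)=\emptyset$, while $\mathit{Th}(\emptyset)\neq\emptyset$. The same discussion applies to Theorem 5.2 below.

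## 5 Premises and Admissible Semantics

Admissible sets of $\mathcal F_D$ need not be exhaustive. Ulbricht et al. therefore label arguments with premises and make exhaustiveness part of admissibility.

**Definition 5.1** ([12]). The *instantiated premise-augmented BAF* $\mathbb F_D$ is $\mathcal F_D$ with each argument $x$ labeled by $\mathit{asms}(x)$. Its admissible sets are the exhaustive members of $\mathit{ad}(\mathcal F_D)$. Its complete, preferred and grounded extensions are obtained from these as in Definition 2.1. Its stable extensions are those of $\mathcal F_D$.

No new work is needed for this variant.

**Theorem 5.2** ([12, Theorem 5.7]). *Let $D$ be an ABAF and $\sigma\in\{\mathit{ad},\mathit{co},\mathit{pr},\mathit{gr},\mathit{stb}\}$, with $\mathit{gr}$ as in Definition 2.1.*

- *If $E\in\sigma(\mathbb F_D)$, then $\mathit{asms}(E)\in\sigma(D)$.*
- *If $S\in\sigma(D)$, then $\mathit{args}(S)\in\sigma(\mathbb F_D)$.*

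## 6 Discussion and Related Work

The constructions and both theorems are due to Ulbricht et al. [12], and we know of no proof other than theirs. We keep two of their ideas: exhaustive sets, and passing from an attacker to the closure of its assumptions. Three parts of their proof are no longer needed.

- They transfer defense four times, for admissible and for complete sets in each direction. Proposition 4.4(3) replaces all four arguments.
- They prepare these transfers by characterizing defense through single attackers in each formalism and by analyzing chains of supports. We use a single support step and never compute the closure of an argument in the BAF.
- They derive exhaustiveness of complete extensions from self-defense, and reach stable extensions through the fact that these are complete. Lemma 4.6 holds for arbitrary sets and needs neither step.

The description of stability and defense by $N$ goes back to Dung [8]; see Grossi and Modgil [10] for a systematic use of it. For flat ABA, the maps $\mathit{args}$ and $\mathit{asms}$ are standard [7, 9].

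Lehtonen et al. [11] quote the correspondence from [12] and build solvers on it. One of their algorithms tests defense by looking for an unattacked closed attacker, which is the reading behind (1). They also consider $\subseteq$-maximal complete sets, while [1, 2] take the $\subseteq$-minimal ones as grounded. Our proof covers both variants, since it shows that $\mathit{args}$ is an order isomorphism from $\mathit{co}(D)$ onto $\mathit{co}(\mathcal F_D)$.

Berthold, Rapberger and Ulbricht [3] capture non-flat ABA by hypergraphs whose nodes are the assumptions and whose attacks and supports are collective. That correspondence concerns a different target and does not describe the extensions of $\mathcal F_D$.

## 7 Conclusion

We derived the correspondence between non-flat ABA and its bipolar instantiations from two facts. The map $\mathit{args}$ respects closedness, neutrality and defense, and its image contains all values of the two operators. A natural next question is which other notions of defense, such as the refinements in [3], admit the same treatment. Semantics that maximize the range need a different idea, as their correspondence already fails for flat ABA [7].

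## A Proof Details of Section 3

**Proof of Lemma 3.2.** The set $X$ does not attack $Y$ iff $Y\subseteq N(X)$, and it attacks everything outside itself iff $N(X)\subseteq X$. This gives the first two claims. It also shows that $X$ defends $z$ iff no closed $Y\subseteq N(X)$ attacks $z$, which is (1). In a BAF, a union attacks $z$ iff one of its parts does, so (1) becomes (2). ∎

## B Proof Details of Section 4

**Proof of Proposition 4.4.**

(neutrality) By the definition of attack in $\mathcal F_D$, every $E\subseteq A$ satisfies
$$N(E)=\mathit{args}\big(\{a\in\mathcal A\mid \text{no argument in }E\text{ has conclusion }\overline a\}\big).\tag{4}$$
The conclusions of $\mathit{args}(S)$ form $\mathit{Th}(S)$, so for $E=\mathit{args}(S)$ the inner set is $N(S)$.

(closed) We have $\mathit{cl}(S)=\bigcup_{x\in \mathit{args}(S)}\mathit{cl}(\mathit{asms}(x))$, because each $a\in \mathit{cl}(S)$ is the conclusion of some $x\in \mathit{args}(S)$. So the members of $\mathit{args}(S)$ support exactly the arguments $\{a\}\vdash a$ with $a\in \mathit{cl}(S)$. These all lie in $\mathit{args}(S)$ iff $\mathit{cl}(S)\subseteq S$.

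(defense) We claim that
$$K(\mathit{args}(N(S)))=\bigcup_T \mathit{args}(T),$$
where $T$ ranges over the closed subsets of $N(S)$. The inclusion $\supseteq$ holds by item 2. For $\subseteq$, let $y$ belong to a closed set $Y\subseteq \mathit{args}(N(S))$, and put $T=\mathit{cl}(\mathit{asms}(y))$. Then $T$ is closed and $y\in \mathit{args}(T)$. For each $a\in T$, the argument $\{a\}\vdash a$ is supported by $y$ and hence lies in $Y$, so $a\in N(S)$. This proves the claim.

Now Lemma 3.2, item 1 and (3) give
$$\Gamma(\mathit{args}(S))=N\Big(\bigcup_T \mathit{args}(T)\Big)=\bigcap_T \mathit{args}(N(T))=\mathit{args}\Big(\bigcap_T N(T)\Big)=\mathit{args}(\Gamma(S)).\qquad∎$$

**Proof of Lemma 4.6.** By (4), every value of $N$ is exhaustive. By (2), every value of $\Gamma$ is a value of $N$. ∎

**Proof of Theorem 4.3.** Admissibility, completeness and stability of $X$ are expressed by closedness of $X$ and inclusions among $X$, $N(X)$ and $\Gamma(X)$ (Lemma 3.2). So Proposition 4.4 and (3) yield
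$$S\in\sigma(D)\iff \mathit{args}(S)\in\sigma(\mathcal F_D)\qquad\text{for }\sigma\in\{\mathit{ad},\mathit{co},\mathit{stb}\}.\tag{5}$$
This includes the claim on admissible sets. Complete and stable extensions of $\mathcal F_D$ are exhaustive by Lemma 4.6. Hence, for $\sigma\in\{\mathit{co},\mathit{stb}\}$,
$$\sigma(\mathcal F_D)=\{\mathit{args}(S)\mid S\in\sigma(D)\}.\tag{6}$$
In particular, $\mathit{co}(D)$ and $\mathit{co}(\mathcal F_D)$ are empty together. Since $\mathit{args}$ preserves intersections, (6) also holds for $\sigma=\mathit{gr}$. Both items of the theorem follow from (6) and $\mathit{asms}(\mathit{args}(S))=S$. ∎

## C Proof Details of Section 5

**Proof of Theorem 5.2.** It suffices to prove (6) with $\mathbb F_D$ in place of $\mathcal F_D$. For $\mathit{ad}$ this is (5), as the exhaustive sets are the sets $\mathit{args}(S)$. For $\mathit{pr}$ it follows because $\mathit{args}$ preserves and reflects inclusion. For $\mathit{co}$, $\mathit{gr}$ and $\mathit{stb}$ we have $\sigma(\mathbb F_D)=\sigma(\mathcal F_D)$, since the complete extensions of $\mathcal F_D$ are already exhaustive, so (6) applies directly. ∎
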